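\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cov}{\widetilde{\Omega}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Convergence of Differential Approximants]{Convergence-Rate Guarantees for the Method of Differential Approximants}
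\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Differential approximants have been the leading tool for estimating critical points and exponents from series coefficients since the 1970s, but they have lacked a general convergence theory. We prove two convergence theorems for the classical approximants. The first needs no global information about the generating function. If its only dominant singularity is algebraic-logarithmic, then approximants of the matching order recover the local differential equation exponentially fast, along every ray of sufficiently small slope in the table of approximants. No normality, positivity or genericity is assumed. In particular, first-order approximants determine the growth constant, exponent and amplitude in the universal laws of analytic combinatorics from $N$ coefficients with error $O(e^{-\kappa N})$. The second theorem extends the Nuttall--Pommerenke theorem to multivalued functions. If the singular set has capacity zero and the branches span a finite-dimensional space, then diagonal approximants of the matching order converge in capacity, faster than any exponential. A counterexample shows that the restriction on the slope in the first theorem cannot be removed.
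\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The method of differential approximants fits a linear differential equation with polynomial coefficients to the known terms of a series, and reads the critical parameters from that equation. Most series of interest satisfy no such equation. This leads to the question studied here.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\centering\emph{If a series satisfies no differential equation with polynomial coefficients, do the fitted equations still find its singularities, and at what rate?}}}

\subsection{Motivation}

Analytic combinatorics often proves a law
\begin{equation}\label{eq:law}
f(m)\sim\alpha_1m^{\alpha_2}\alpha_3^m,\qquad m\to\infty,
\end{equation}
without determining the constants. Efrem~\cite{Efrem} proposed to treat their computation from the values of $f$ as a mathematical problem, in which a method should come with a proved rate of convergence. He obtained such rates for sliding linear least squares and for the ratio method. For the usual corrections in powers of $1/m$, the errors decay polynomially.

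The method preferred in practice is a different one. Differential approximants were introduced by Guttmann and Joyce~\cite{GJ}, and their inhomogeneous form by Fisher and Au-Yang~\cite{FA} and Hunter and Baker~\cite{HB}. Their usual justification is the hope that a generating function is well approximated, near its critical point, by a solution of the fitted equation~\cite[\S4]{Gut}. Efrem leaves them out of his comparison because no convergence analysis is available~\cite[\S1.2 and \S5]{Efrem}. We supply one.

\subsection{Related Work}

Baker and Lubinsky~\cite{BL} proved convergence theorems for \emph{rows} of the table of approximants, in which the polynomials multiplying the derivatives have fixed degrees. Baker, Oitmaa and Velgakis~\cite{BOV} connected the method with Riemann's monodromy theory; see also~\cite[Ch.~8]{BGM}. The idea of matching the order to the number of independent branches comes from their work.

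Differential approximants are Hermite--Pad\'e approximants of type~I. When all degrees grow, their expected behavior is described by conjectures of Nuttall~\cite{Nut84} and Stahl~\cite{Stahl}. Convergence is known for structured systems, such as meromorphic functions on a compact Riemann surface~\cite{KPSC} and Nikishin systems~\cite{LM}. For order zero, that is, for Pad\'e approximants, Nuttall~\cite{Nut70} and Pommerenke~\cite{Pom} proved convergence in capacity to single-valued functions whose singular set has capacity zero. Costin and Dunne~\cite{CD} found the optimal reconstruction of a function from its coefficients when its Riemann surface is known beforehand. We know of no earlier convergence theorem for differential approximants of growing degree under hypotheses on the dominant singularity alone.

Our proofs combine several older ideas. Comparing the vanishing order of a determinant with its growth is the method of Siegel and Shidlovskii~\cite{Shi}. The deduction of approximate linear dependence from a small Wronskian goes back to Bloch and Cartan~\cite{Car}. Subharmonic limits are used as in the value distribution theory of Eremenko and Sodin~\cite{ES}. The contour estimate in Appendix~\ref{app:ray} is in the spirit of Ostrowski's overconvergence theorem.

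\subsection{Summary of Contributions and Outline}

Section~\ref{sec:setting} defines the approximants and the equation to which they should converge. Section~\ref{sec:main} states the main results, Theorem~\ref{thm:ray} for ray sequences and Theorem~\ref{thm:diag} for diagonal sequences. Both hold for \emph{every} solution of the linear system that defines an approximant. Sections~\ref{sec:appl} and~\ref{sec:comp} apply them to~\eqref{eq:law}, and Section~\ref{sec:counter} gives the counterexample. The two theorems are proved in Appendix~\ref{app:proofs} from one lemma on Wronskians, Lemma~\ref{lem:key}.

\subsection{Notation}

Throughout, $F(z)=\sum_{m\ge0}f(m)z^m$ has radius of convergence $\rho\in(0,\infty)$, and its coefficients are known exactly. We write $\Wr$ for the Wronskian, $\capa$ for logarithmic capacity, and $\log^+x\defeq\max(0,\log x)$. The empty Wronskian equals $1$. The letter $C$ denotes a positive constant whose value may change from line to line.

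\section{Differential Approximants}\label{sec:setting}

\subsection{The General Problem}

\begin{definition}
A \emph{differential approximant (DA)} of type $(k,n,L)$ consists of polynomials $Q_0,\dots,Q_k$ of degree at most $n$, not all zero, and a polynomial $P$ of degree at most $L$, such that
\begin{equation}\label{eq:DA}
R\defeq\LL F-P=O(z^N),\qquad
\LL\defeq\sum_{i=0}^kQ_i(z)\frac{d^i}{dz^i},
\end{equation}
where $N\defeq L+(k+1)(n+1)$. We normalize it by $\max_i\max_{|z|=\rho}|Q_i(z)|=1$.
\end{definition}

Condition~\eqref{eq:DA} says that the coefficient of $z^m$ in $\LL F$ vanishes for $L<m<N$. This homogeneous linear system has one more unknown than equations, so a DA always exists. It uses only $f(0),\dots,f(N+k-1)$. The normalization does not affect any estimator below.

The classical estimates of the singularities of $F$ are the zeros of $Q_k$. A simple zero $\zeta_n$ is assigned the exponent
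\begin{equation}\label{eq:exponent}
\theta_n\defeq k-1-\frac{Q_{k-1}(\zeta_n)}{Q_k'(\zeta_n)}.
\end{equation}

\begin{remark}
The proofs of the two theorems use only that $N-L=(k+1)n+O(1)$. They therefore also cover the common variant built from powers of $z\,d/dz$, which has the form~\eqref{eq:DA} with degrees at most $n+k$.
\end{remark}

\subsection{The Exact Equation}

Suppose that $F$ continues analytically along every path in a domain $\Omega$. We regard $F$ as a function on the universal cover $\cov$, with deck group $\GG$, and put
\[
V_0\defeq\operatorname{span}\{F\circ\gamma-F:\gamma\in\GG\},\qquad K\defeq\dim V_0.
\]
We call $K$ the \emph{monodromy rank} of $F$ in $\Omega$. The space $V_0$ is invariant under $\GG$.

Let $K<\infty$, fix a basis $y_1,\dots,y_K$ of $V_0$, and put $W\defeq\Wr(y_1,\dots,y_K)$. The operator
\[
\LL_*y\defeq\frac{\Wr(y_1,\dots,y_K,y)}{W}=y^{(K)}+\sum_{i<K}a_iy^{(i)}
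\]
annihilates $V_0$ and does not depend on the basis. Hence the $a_i$ and $b\defeq\LL_*F$ are single-valued. They are holomorphic on $\Omega'\defeq\Omega\setminus\{W=0\}$, but in general they are not rational. We call $\LL_*F=b$ the \emph{exact equation}. The error of a DA of order $k=K$ is
\begin{equation}\label{eq:error}
\EE(z)\defeq\sum_{i<K}\left|\frac{Q_i(z)}{Q_K(z)}-a_i(z)\right|+\left|\frac{P(z)}{Q_K(z)}-b(z)\right|.
\end{equation}

Since $Q_k$ may have spurious zeros, we evaluate a DA on a circle that avoids them.

\begin{definition}
The \emph{test circle} $\mathcal C(c,r)$ is a circle $|z-c|=r'$ whose radius $r'\in[r,2r]$ maximizes $\min_{|z-c|=r'}|Q_k(z)|$.
\end{definition}

\section{Theoretical Analysis and Main Results}\label{sec:main}

\subsection{Ray Sequences}

\begin{assumption}\label{as:local}
The point $\rho$ is the only singularity of $F$ on $|z|=\rho$. The function $F$ continues analytically along every path in a punctured disc centered at $\rho$, and its monodromy rank there satisfies $1\le K<\infty$.
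\end{assumption}

The singularity is \emph{regular} if every branch is $O(|z-\rho|^{-p})$ for some $p$, as $z\to\rho$ with bounded argument. A finite sum of terms $(1-z/\rho)^\theta\log^j(1-z/\rho)$, with coefficients holomorphic at $\rho$, has finite rank and is regular. Nothing is assumed about $F$ beyond an arbitrarily small neighborhood of the closed disc of convergence. For example, $F$ may have a natural boundary.

\begin{theorem}[Ray sequences]\label{thm:ray}
Under Assumption~\ref{as:local}, the following hold.
\begin{enumerate}[label={\arabic*.}]
\item Let $k\ge1$ and $0<\beta<(k+1)/K$. There are a number $\eta_0>0$ and a function $n_0$ such that, for $0<\eta\le\eta_0$ and $n\ge n_0(\eta)$, every DA of type $(k,n,\lfloor n/\eta\rfloor)$ satisfies
\begin{equation}\label{eq:residual}
|R(z)|+\sum_{l=1}^K|\LL y_l(z)|\le\eta^{\beta n}
\end{equation}
for $\eta/2\le|1-z/\rho|\le3\eta$ and $|\arg(1-z/\rho)|\le\pi$.

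\item Let $k=K$ and $0<\sigma<1/K$, and suppose that $W$ has no zeros near $\rho$. For suitable $\eta_0$ and $n_0$, every DA as above has $Q_K\not\equiv0$ and satisfies
\begin{equation}\label{eq:rayrate}
\max_{z\in\mathcal C(c,\eta|c|)}\EE(z)\le\eta^{\sigma n}
\qquad\text{whenever }|c-\rho|\le\eta\rho/4.
\end{equation}

\item If the singularity is regular, then $W$ has no zeros near $\rho$, and Statements~1 and~2 hold with $n_0(\eta)=\log(1/\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:ray}.
\end{proof}

For fixed $\eta$, the number $N$ is asymptotically proportional to $n$, so~\eqref{eq:rayrate} is exponentially small in the number of coefficients. For a regular singularity one need not know $\eta_0$. Taking $\eta=1/\omega(n)$, with $\omega$ tending to infinity as slowly as desired, gives the error $\omega(n)^{-\sigma n}$ from about $n\omega(n)$ coefficients.

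\begin{remark}[Other singularities on the circle]
The first sentence of Assumption~\ref{as:local} can be arranged by an Euler transformation. If $|w|\le\rho/(1+\rho)$, then $|w/(1-w)|\le\rho$, with equality only at $w=\rho/(1+\rho)$. So if $F$ satisfies the second sentence, then $F(w/(1-w))$ satisfies the whole assumption. Its first $N$ coefficients are determined by those of $F$.
\end{remark}

\subsection{Diagonal Sequences}

In practice, $L$ is often comparable to $n$, or smaller. Section~\ref{sec:counter} shows that a local hypothesis is then insufficient.

\begin{assumption}\label{as:global}
There is a closed set $E\subset\CC$ of capacity zero such that $F$ continues analytically along every path in $\Omega=\CC\setminus E$.
\end{assumption}

We include $0$ in $E$, so the other branches may be singular at the origin. Essential singularities are allowed, and no growth condition is imposed.

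\begin{theorem}[Diagonal sequences]\label{thm:diag}
Let Assumption~\ref{as:global} hold, and let $K\le\infty$ be the monodromy rank in $\Omega$. Fix $k\ge0$ and take any DAs of types $(k,n,L_n)$, where $L_n/n\to\lambda\in[0,\infty)$.
\begin{enumerate}[label={\arabic*.}]
\item If $k>K$, or if $k=K$ and $\lambda>0$, then $|R|^{1/n}\to0$ locally uniformly on $\cov$, that is, on every sheet.

\item If $k=K$ and $\lambda>0$, then for every compact $S\subset\Omega'$ and every $q>0$,
\[
\capa\{z\in S:\EE(z)>q^n\}\to0.
\]
If the annulus $r\le|z-c|\le2r$ lies in $\Omega'$, then $\max_{\mathcal C(c,r)}\EE^{1/n}\to0$.

\item If $k<K$, then the conclusion of Statement~1 fails along every subsequence.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:diag}.
\end{proof}

For $K=0$, Statement~2 is the Nuttall--Pommerenke theorem. An example of rank $K$ is $g+\sum_{l=1}^Kh_l(z)(1-z/\zeta_l)^{\theta_l}$, where the $\zeta_l$ are distinct, $\theta_l\notin\ZZ$, and $g$ and $h_l\not\equiv0$ are meromorphic in $\CC$.

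Statement~2 implies that every isolated singular point of the exact equation, dominant or not, is a limit of zeros of $Q_K$. Indeed, some integral $\oint z^ja_i\,dz$ or $\oint z^jb\,dz$, with $j\ge0$, is nonzero on small circles around that point. The corresponding integral for the DA is eventually nonzero too, so the test circle encloses a zero of $Q_K$.

\subsection{The Classical Estimates in Any Order}

Practitioners often use orders larger than $K$ and discard defective approximants. We now justify this procedure for power-law singularities,
\begin{equation}\label{eq:power}
F(z)=g(z)+h(z)(1-z/\zeta)^\theta,\qquad\theta\notin\ZZ,\quad h(\zeta)\ne0,
\end{equation}
with $g$ and $h$ holomorphic near $\zeta\ne0$. Fix $\delta\in(0,1)$. We call a DA \emph{non-defective at $\zeta$} if $\max_{|z|=\rho}|Q_k|\ge\delta^n$ and $Q_k$ has at most one zero in $|z-\zeta|<\delta$, counted with multiplicity.

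\begin{corollary}\label{cor:classical}
Consider a sequence of DAs of order $k\ge1$ that are non-defective at $\zeta$. In each case below, $Q_k$ has exactly one zero $\zeta_n$ in $|z-\zeta|<\delta$ for large $n$. Let $\theta_n$ be given by~\eqref{eq:exponent}.
\begin{enumerate}[label={\arabic*.}]
\item Let Assumption~\ref{as:local} and~\eqref{eq:power} hold with $\zeta=\rho$, and let $0<\beta<k+1$. For every sufficiently small fixed $\eta$ and $L=\lfloor n/\eta\rfloor$,
\[
|\zeta_n-\zeta|+|\theta_n-\theta|=O(\eta^{\beta n}).
\]
\item In the setting of Statement~1 of Theorem~\ref{thm:diag}, let some branch of $F$ have the form~\eqref{eq:power} at an isolated point $\zeta$ of $E$. Then
\[
\bigl(|\zeta_n-\zeta|+|\theta_n-\theta|\bigr)^{1/n}\to0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The function $y=h(z)(z-\zeta)^\theta$ belongs to $V_0$, and $\Phi\defeq(z-\zeta)^{k-\theta}\LL y$ is holomorphic near $\zeta$. By the two theorems, $\Phi=O(\varepsilon_n)$ on a fixed small circle around $\zeta$. Here $\varepsilon_n=\eta^{\beta'n}$ with $\beta<\beta'<k+1$ in the first case, and $\varepsilon_n^{1/n}\to0$ in the second. So $\Phi(\zeta)$ and $\Phi'(\zeta)$ are $O(\varepsilon_n)$.

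Put $\Psi\defeq(\theta-k+1)Q_k'+Q_{k-1}$. Expanding $\Phi$ at $\zeta$ gives
\begin{align*}
\Phi(\zeta)&=\theta(\theta-1)\cdots(\theta-k+1)\,h(\zeta)Q_k(\zeta),\\
\Phi'(\zeta)&=\theta(\theta-1)\cdots(\theta-k+2)\,h(\zeta)\Psi(\zeta)+O(|Q_k(\zeta)|),
\end{align*}
where the second product is empty if $k=1$. Thus $Q_k(\zeta)$ and $\Psi(\zeta)$ are $O(\varepsilon_n)$.

In the rest of the proof, $C$ does not depend on $\eta$. If a polynomial $q$ of degree at most $n$ has no zero in $|z-\zeta|<\delta$, then factorization gives
\[
|q(z)|\ge C^{-n}\max_{|w|=\rho}|q(w)|\qquad(|z-\zeta|\le\delta/2).
\]
For $q=Q_k$ this contradicts $Q_k(\zeta)=O(\varepsilon_n)$ when $n$ is large (and $\eta$ is small). Hence $Q_k=(z-\zeta_n)q$, and the inequality applies to this $q$. It yields $\zeta_n-\zeta=O(C^n\varepsilon_n)$, and then $|Q_k'(\zeta_n)|=|q(\zeta_n)|\ge C^{-n}$.

By~\eqref{eq:bernstein} and Cauchy's estimates, $|\Psi'|\le C^n$ near $\zeta$. Therefore
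\[
\theta-\theta_n=\Psi(\zeta_n)/Q_k'(\zeta_n)=O(C^n\varepsilon_n).
\]
In the first case, $C\eta^{\beta'}\le\eta^\beta$ for small $\eta$.
\end{proof}

\section{Applications in Analytic Combinatorics}\label{sec:appl}

\subsection{Universal Laws}

Suppose that $F$ has real coefficients, that $\rho$ is its only singularity on $|z|=\rho$, and that~\eqref{eq:power} holds at $\zeta=\rho$ with real $\theta$. By singularity analysis~\cite[Ch.~VI]{FS}, the law~\eqref{eq:law} holds with relative error $O(1/m)$ and
\[
\alpha_1=h(\rho)/\Gamma(-\theta),\qquad\alpha_2=-\theta-1,\qquad\alpha_3=1/\rho.
\]
With $\theta=1/2$, this is the conclusion of the smooth implicit-function schema and of the Drmota--Lalley--Woods theorem in the aperiodic case~\cite[Theorems~VII.3 and~VII.6]{FS}. It also covers unlabeled rooted trees~\cite[\S VII.5]{FS}. The same local form with $\theta=3/2$ underlies the law for chordal graphs of bounded tree-width~\cite{CDNR}, one of the motivating examples of~\cite{Efrem}.

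Here $K=1$. Take any DA of type $(1,n,\lfloor n/\eta\rfloor)$. Put $c\defeq f(N-1)/f(N)$ and $\mathcal C\defeq\mathcal C(c,\eta|c|)$, and define
\begin{equation}\label{eq:estimators}
\widehat\theta\defeq-\frac1{2\pi\ii}\oint_{\mathcal C}\frac{Q_0}{Q_1}\,dz,\qquad
\widehat\rho\defeq-\frac1{2\pi\ii\,\widehat\theta}\oint_{\mathcal C}z\,\frac{Q_0}{Q_1}\,dz.
\end{equation}
If $\mathcal C$ encloses a single simple zero of $Q_1$, these are the classical estimates. If it encloses several simple zeros $z_j$ with exponents $\theta_j$, then
\[
\widehat\theta=\sum_j\theta_j,\qquad\widehat\rho=\sum_j\theta_jz_j\Big/\sum_j\theta_j.
\]
With this rule no approximant has to be discarded.

\begin{corollary}\label{cor:alpha}
Let $0<\sigma<1$. There is $\eta_0>0$ such that, uniformly for $0<\eta\le\eta_0$ and $n\ge\log(1/\eta)$,
\[
|\widehat\rho-\rho|+|\widehat\theta-\theta|=O(\eta^{\sigma n}).
\]
For each fixed $\eta\le\eta_0$, the DA and $f(0),\dots,f(N)$ yield estimates of $\alpha_1,\alpha_2,\alpha_3$ with error $O(e^{-\kappa N})$, for some $\kappa>0$.
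\end{corollary}

\begin{proof}
We have $c-\rho=O(1/N)=O(\eta/n)$, and $n$ is large if $\eta_0$ is small. So~\eqref{eq:rayrate} applies. Since
\[
-a_0=\frac{\theta}{z-\rho}+\frac{h'}{h},
\]
the residues of $-a_0$ and $-za_0$ at $\rho$ are $\theta$ and $\theta\rho$. This proves the first claim, which gives $\alpha_2$ and $\alpha_3$.

For $\alpha_1$, fix $\eta$ and let $z_0\in(0,\rho(1-\eta/2)]$ be the leftmost point of $\mathcal C$. Solve $Q_1\widehat F'+Q_0\widehat F=P$ along two counterclockwise turns of $\mathcal C$, starting from $\widehat F(z_0)=\sum_{m\le N}f(m)z_0^m$. The errors in the initial value and in the coefficients of the equation are exponentially small. By Gr\"onwall's inequality, so is $\widehat F-F$ on both turns.

The values of $F$ on the two turns differ by $(e^{2\pi\ii\theta}-1)h(z)(1-z/\rho)^\theta$. Divide the corresponding difference of $\widehat F$ by $(e^{2\pi\ii\widehat\theta}-1)(1-z/\widehat\rho)^{\widehat\theta}$. The quotient $\widehat h$ is exponentially close to $h$ on $\mathcal C$. By Cauchy's formula,
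\[
\widehat\alpha_1\defeq\frac1{2\pi\ii\,\Gamma(-\widehat\theta)}\int_{\mathcal C}\frac{\widehat h(z)}{z-\widehat\rho}\,dz
\]
is exponentially close to $\alpha_1$.
\end{proof}

\subsection{Confluent Singularities and Stretched Exponentials}

For fixed $\eta$, Statement~2 of Theorem~\ref{thm:ray} gives each moment $\oint z^ja_i\,dz$ with exponentially small error. If $a_i$ has a pole of order $p\ge1$ at $\rho$, then $\rho$ is a simple root of the polynomial $w\mapsto\oint(z-w)^pa_i(z)\,dz$. So the corresponding polynomial for the DA has a root exponentially close to $\rho$, and the moments then give the principal parts.

At a regular singularity, the indicial polynomial of $\LL_*$ is determined by the residues of $(z-\rho)^{K-i-1}a_i$. Its roots, which include the confluent exponents, are therefore recovered exponentially fast as well.

The theorem also covers some irregular singularities. Suppose that near $\rho$
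\[
F(z)=g(z)+h(z)(1-z/\rho)^\theta\exp\left(\frac{s}{1-z/\rho}\right),
\]
with $\theta\notin\ZZ$, $s>0$ and $h(\rho)\ne0$. The coefficients then contain the stretched exponential $e^{2\sqrt{sm}}$. The classical estimates are reported to behave poorly in the presence of such factors~\cite{Gut}. Here, however, $K=1$ and
\[
-a_0=\frac{s\rho}{(z-\rho)^2}+\frac{\theta}{z-\rho}+\frac{h'}{h}.
\]
So the moments of first-order DAs give $\rho$, $\theta$ and $s$ with exponentially small error.

\section{Comparison with Sliding Least Squares}\label{sec:comp}

Table~\ref{tbl:comp} compares the guarantees for the functions of Corollary~\ref{cor:alpha}. Both methods solve a linear system built from a window of consecutive coefficients. The window has fixed length in~\cite{Efrem}, while for DAs its length is proportional to $N$. The hypotheses also differ. Efrem needs only finitely many terms of an asymptotic expansion of $f$. We use the convergent local expansion~\eqref{eq:power}, from which such asymptotic expansions are usually derived.

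\begin{table}[ht]
\centering
\caption{Proved errors from about $N$ coefficients.}\label{tbl:comp}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Method & $\alpha_1$ & $\alpha_2$ & $\alpha_3$\\
\hline
Sliding least squares~\cite[\S4]{Efrem} & $O(N^{-1}\log N)$ & $O(N^{-1})$ & $O(N^{-2})$\\
\hline
DAs (Corollary~\ref{cor:alpha}) & $O(e^{-\kappa N})$ & $O(e^{-\kappa N})$ & $O(e^{-\kappa N})$\\
\hline
\end{tabular}
\end{table}

\section{An Example of Divergence}\label{sec:counter}

No single slope works for all functions satisfying Assumption~\ref{as:local}. The case $\eta=1$ below concerns the diagonal approximants.

\begin{proposition}
Let $0<\eta\le1$. There are $\tau>1$ and a real series $F$ such that $F-\log\frac1{1-z}$ is holomorphic in $|z|<\tau$, and the following holds for infinitely many $n$. The DA of type $(1,n,\lfloor n/\eta\rfloor)$ is unique up to a scalar, and $Q_1$ has no zero in $|z|\le1.02$.
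\end{proposition}

Thus the singularity at $1$ is missed entirely, although $mf(m)\to1$ exponentially fast.

\begin{proof}
Here $L=\lfloor n/\eta\rfloor$ and $N=L+2n+2$. Call a real vector $(f(0),\dots,f(N))$ \emph{bad} if no DA has $Q_1(0)=0$, and the DA, which is then unique, has $Q_1\ne0$ on $|z|\le1.02$. The first condition says that a determinant $\Delta$, polynomial in the data, is nonzero. The bad vectors form an open set.

We first check that $\Delta\not\equiv0$. Take $F=z^p+z^{p+n+1}$ with $p=L+1$, and write $Q_1=zq$ with $\deg q<n$. Then
\[
\LL F=z^p(pq+Q_0)+z^{p+n+1}\bigl((p+n+1)q+Q_0\bigr).
\]
Condition~\eqref{eq:DA} forces $Q_0=-pq$ and then $q=0$. So $\Delta\ne0$ for these data.

Next, solving $Q_1F'+Q_0F=P$ with $Q_1(0)=1$ expresses the data as polynomials in $f(0)$ and the coefficients of $Q_1,Q_0,P$. The data just constructed arise in this way. So $\Delta\ne0$ for a dense set of these parameters. Consequently, any real data vector having a real DA with $Q_1\ne0$ on $|z|\le1.02$ is a limit of bad vectors.

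Put $d(m)\defeq(m+1)f(m+1)$ and $\tau\defeq2^{1/(8+2/\eta)}$. Start with $f(0)=0$ and $d\equiv1$. We modify finitely many terms at each stage, keeping $|d(m)-1|<\tau^{-m}$.

At a given stage, choose an even $n$ so large that $m_0\defeq L+1-n/2$ exceeds all indices used before. For $m_0\le m<N$, set
\[
d(m)\defeq e^{-s}\sum_{l<n/2}\frac{s^l}{l!},\qquad s\defeq\frac{m-m_0}{40}\le\frac n{16}.
\]
Then
\[
0\le1-d(m)\le\frac{s^{n/2}}{(n/2)!}\le\left(\frac e8\right)^{n/2}<2^{-n/2}\le\tau^{-m}.
\]
On this range, $d(m)$ is $e^{-m/40}$ times a polynomial of degree less than $n/2$. Hence $Q_1=(1-e^{-1/40}z)^{n/2}$ and $Q_0=0$ define a DA. Since $e^{1/40}>1.02$, an arbitrarily small perturbation of $f(0),\dots,f(N)$ makes the data bad.

Choose the perturbations to decrease so fast that the limit sequence stays in the open bad set of every stage. The limit satisfies $|d(m)-1|\le\tau^{-m}$, as required.
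\end{proof}

\section{Final Remarks and Open Problems}

The results are asymptotic and assume exact arithmetic. Three questions remain open.
\begin{itemize}
\item The threshold $\eta_0$ comes from a compactness argument. An explicit value in terms of bounds on $F$ would be a step toward rigorous error bars for a given number of coefficients.
\item For $k>K$ the residual estimates are unconditional, but Corollary~\ref{cor:classical} requires non-defective approximants. How often can defects occur?
\item Theorem~\ref{thm:ray} does not cover singularities of infinite rank, such as that of $z/\log(1-z)$. Do approximants of growing order converge there?
\end{itemize}

\appendix

\section{Mathematical Background}

\subsection{Subharmonic Limits}

Let $(h_n)$ be holomorphic functions on open subsets of a connected Riemann surface, such that every compact set lies in the domain of $h_n$ for large $n$. The index may run through a subsequence of the integers. We call $(h_n)$ \emph{tame} if $\limsup\max_S|h_n|^{1/n}<\infty$ for every compact $S$, and \emph{negligible} if this upper limit is always zero.

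Both properties are preserved by sums and by differentiation. Products of tame sequences are tame, and the product of a tame sequence with a negligible one is negligible. For vectors and linear maps the terms are understood coordinatewise. All surfaces below are biholomorphic to plane domains.

\begin{lemma}[{\cite[Theorem~4.1.9]{Hor}}]\label{lem:compact}
If $(h_n)$ is tame and not negligible, then a subsequence of $n^{-1}\log|h_n|$ converges in $L^1_{\mathrm{loc}}$, and almost everywhere, to a subharmonic function $u\not\equiv-\infty$. In particular, a tame sequence that is negligible on one disc is negligible.
\end{lemma}

\begin{lemma}\label{lem:liouville}
Let $E\subset\CC$ be closed and of capacity zero. A subharmonic function on $\CC\setminus E$ that is bounded above and tends to $-\infty$ at infinity is identically $-\infty$.
\end{lemma}

Indeed, it extends subharmonically across $E$~\cite[Theorem~3.6.1]{Ran}, and the maximum principle applies. We also use that removing such a set from a domain leaves it connected~\cite[Theorem~3.6.3]{Ran}.

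\subsection{Minimum Modulus}

\begin{lemma}[{\cite[Ch.~I, Theorem~11]{Lev}}]\label{lem:minmod}
Let $h$ be holomorphic on $|z-z_0|\le12r$, with $|h|\le e^{Cn}$ there and $|h(z_0)|\ge e^{-Cn}$. Then $|h|\ge e^{-C'n}$ on some circle $|z-z_0|=r'$ with $r\le r'\le2r$, where $C'$ depends only on $C$.
\end{lemma}

Let $Q$ be a polynomial of degree at most $n$. The maximum principle gives Bernstein's inequality,
\begin{equation}\label{eq:bernstein}
|Q(z)|\le\max\left(1,|z-c|/r\right)^n\max_{|w-c|=r}|Q(w)|.
\end{equation}
We also have
\begin{equation}\label{eq:circle}
\max_{r\le r'\le2r}\ \min_{|z-c|=r'}|Q(z)|\ge33^{-n}\max_{|z-c|=2r}|Q(z)|.
\end{equation}
To see this, take $c=0$ and $r=1$. A zero of modulus $a$ contributes a factor of at least $|r'-a|/(2+a)$ to the ratio of the minimum to the maximum. The mean of the logarithm of this factor over $r'\in[1,2]$ is at least $-\log(12e)$ if $a\le4$, and at least $-\log3$ if $a>4$.

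Finally, if $\max_{|z|\le r}|Q|\ge1$ and $0<\delta<1/3$, then~\cite{Pom}
\begin{equation}\label{eq:lemniscate}
\capa\{z:|z|\le r,\ |Q(z)|\le\delta^n\}\le3r\delta.
\end{equation}

\section{Omitted Proofs}\label{app:proofs}

After a rescaling of $z$, we assume that $\rho=1$.

\subsection{A Lemma on Wronskians}

The residual $R$ is multivalued, so Lemma~\ref{lem:liouville} cannot be applied to a limit of $n^{-1}\log|R|$. The next lemma provides a single-valued substitute which inherits the smallness of $R$.

Let $\Omega\subset\CC$ be a domain with universal cover $\cov$ and deck group $\GG$. Let $\GG$ act linearly on a space $V=\CC v\oplus V_0$, where $\dim V_0=K<\infty$, and suppose that the orbit of $v$ spans $V$. A linear map $T$ from $V$ to holomorphic functions is \emph{equivariant} if $T(\gamma w)=(Tw)\circ\gamma$ for all $w\in V$ and $\gamma\in\GG$.

In both applications, $V$ is spanned by the pairs $(F\circ\gamma,1)$, with $\GG$ acting on the first entry. We take $v=(F,1)$ and identify $y\in V_0$ with $(y,0)$. The map $(y,\xi)\mapsto\LL y-\xi P$ is then equivariant and sends $v$ to $R$.

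\begin{lemma}\label{lem:key}
Let $(T_n)$ be a sequence of equivariant maps that is tame and not negligible. Then there is a subharmonic function $u\not\equiv-\infty$ on $\Omega$ with the following property. Suppose that $\varphi$ and $\psi\ge0$ are continuous on an open subset of $\cov$, and that locally uniformly there
\[
\limsup\frac1n\log|T_nv|\le\varphi,\qquad
\limsup\frac1n\log|T_ny|\le\psi\quad(y\in V_0).
\]
Then the lift of $u$ is at most $\varphi+K\psi$ on that subset.
\end{lemma}

\begin{proof}
For $z\in\cov$, define an alternating form on $V$ by
\[
\omega_n^{(j)}(z)(w_1,\dots,w_j)\defeq\Wr(T_nw_1,\dots,T_nw_j)(z),
\]
with derivatives taken in the coordinate of $\Omega$. These forms are tame, and they vanish for $j>K+1$. Let $j\ge1$ be the largest index for which they are not negligible, and write $\omega_n\defeq\omega_n^{(j)}$.

\emph{Step 1: the direction of $\omega_n(z)$ is almost independent of $z$.}
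Choose $e_1,\dots,e_j\in V$ such that $W_n\defeq\omega_n(e_1,\dots,e_j)$ is not negligible. By Lemmas~\ref{lem:compact} and~\ref{lem:minmod}, along a subsequence $|W_n|\ge e^{-Cn}$ on concentric circles $\mathcal C_n$ in a fixed coordinate disc, with radii in a fixed interval $[r,2r]$.

For $w\in V$, define functions $c_1,\dots,c_j$ near $\mathcal C_n$ by
\[
\sum_{i=1}^jc_i\,(T_ne_i)^{(l)}=(T_nw)^{(l)},\qquad0\le l<j.
\]
Cramer's rule gives $|c_i|\le e^{Cn}$ on $\mathcal C_n$. Differentiating the system shows that $\sum_ic_i'(T_ne_i)^{(l)}$ vanishes for $l<j-1$, and equals $\omega_n^{(j+1)}(e_1,\dots,e_j,w)/W_n$ for $l=j-1$. Hence
\[
c_i'=\pm\frac{\omega_n^{(j-1)}(e_1,\dots,e_{i-1},e_{i+1},\dots,e_j)\;\omega_n^{(j+1)}(e_1,\dots,e_j,w)}{W_n^2}.
\]
By the maximality of $j$, we get $\max_{\mathcal C_n}|c_i'|^{1/n}\to0$.

Let $c_{i,n}(w)$ be the value of $c_i$ at a point of $\mathcal C_n$ chosen independently of $w$. This is a linear functional of $w$. The maximum on $\mathcal C_n$ of
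\[
\Bigl|T_nw-\sum_ic_{i,n}(w)\,T_ne_i\Bigr|^{1/n}
\]
tends to zero. By the maximum principle and Lemma~\ref{lem:compact}, the tame sequence inside the absolute value is negligible on all of $\cov$.

By multilinearity, $\omega_n-W_n\,c_{1,n}\wedge\dots\wedge c_{j,n}$ is negligible. The wedge product takes the value $1$ at $(e_1,\dots,e_j)$, and its norm is at most $e^{Cn}$. Dividing it by its norm, we obtain
\[
\omega_n(z)=h_n(z)\,\chi_n+\text{a negligible term},
\]
where the $\chi_n$ are constant forms of norm one, and $(h_n)$ is tame and not negligible. Pass to a subsequence on which $\chi_n\to\chi$ and $n^{-1}\log|h_n|\to u$ almost everywhere, with $u\not\equiv-\infty$ subharmonic on $\cov$. Since $u$ is finite almost everywhere,
\begin{equation}\label{eq:direction}
\omega_n(z)/h_n(z)\to\chi\ne0\qquad\text{for almost every }z.
\end{equation}

\emph{Step 2: $u$ is single-valued.}
Equivariance gives $\omega_n(\gamma z)=\gamma^*\omega_n(z)$, where $\gamma^*$ is the induced invertible map on forms. Apply~\eqref{eq:direction} at $z$ and at $\gamma z$. For almost every $z$,
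\[
\frac{h_n(\gamma z)}{h_n(z)}\,(\chi+o(1))=\gamma^*\chi+o(1).
\]
So $\gamma^*\chi$ is a nonzero multiple of $\chi$, and $h_n(\gamma z)/h_n(z)$ has a finite nonzero limit. Thus $u\circ\gamma=u$ almost everywhere, and hence everywhere by subharmonicity. Therefore $u$ descends to $\Omega$.

\emph{Step 3: one entry of the Wronskian can be taken to be $T_nv$.}
Since each $\gamma^*\chi$ is a multiple of $\chi$, the proper subspace $\{w\in V:\chi(w,\cdot,\dots,\cdot)=0\}$ is invariant under $\GG$. It cannot contain $v$, whose orbit spans $V$. Hence $\chi(v,w_2,\dots,w_j)\ne0$ for some $w_2,\dots,w_j$. Subtracting multiples of $v$, we may take these vectors in $V_0$. By~\eqref{eq:direction},
\[
\frac1n\log\bigl|\Wr(T_nv,T_nw_2,\dots,T_nw_j)\bigr|\to u\qquad\text{almost everywhere.}
\]
Cauchy's estimates on small discs transfer the bounds $\varphi$ and $\psi$ to derivatives. Since $j-1\le K$ and $\psi\ge0$, we get $u\le\varphi+K\psi$ almost everywhere on the open subset. The sub-mean-value inequality extends this to every point of it.
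\end{proof}

\subsection{Proof of Theorem~\ref{thm:ray}}\label{app:ray}

Put $x\defeq1-z$. By compactness, there is $r_0\in(0,1/2]$ such that $F$ is holomorphic on $\{|z|\le1+r_0\}\setminus[1,\infty)$ and continues along every path in $0<|x|\le r_0$. The original branch corresponds to $|\arg x|<\pi$.

One turn around $x=0$ multiplies $\mathbf y\defeq(y_1,\dots,y_K)^{\mathrm T}$ by an invertible matrix, which we write as $e^{2\pi\ii\mathbf B}$. Thus $x^{-\mathbf B}\LL\mathbf y$ is single-valued. Hadamard's three-circles theorem applies to
\[
X(r)\defeq\max_{|x|=r}\bigl\|x^{-\mathbf B}(\LL\mathbf y)(1-x)\bigr\|.
\]

Let $H(r)$ be the maximum of
\[
1/r,\qquad\|x^{\pm\mathbf B}\|,\qquad|F^{(i)}(1-x)|,\qquad\|\mathbf y^{(i)}(1-x)\|\qquad(0\le i\le k)
\]
over $r\le|x|\le r_0$ and $|\arg x|\le\pi$. For Statement~2, shrink $r_0$ so that $W\ne0$, and include in this maximum the $|a_i|$ and the norm of the inverse of the Wronskian matrix of $\mathbf y$. The function $H$ does not depend on the DA.

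Fix $\mu$ with $K\beta<\mu<k+1$, and put
\[
\varepsilon\defeq\frac{\mu-K\beta}2,\qquad D\defeq2+\frac\beta\varepsilon,\qquad\ell\defeq\log\frac1\eta,\qquad n_0(\eta)\defeq\log H(\eta^{D\ell}).
\]
We write $U\lesssim U'$ for $U\le C^nU'$, where \emph{$C$ does not depend on $n$, on $\eta$, on the DA, or on the point considered}. Throughout, $\eta$ is small. The only consequences of $n\ge n_0(\eta)$ that we use are
\begin{equation}\label{eq:H}
n\ge\ell,\qquad H(\eta^D)\lesssim1,\qquad H(\eta^{D\ell})^{1/\ell}\lesssim1.
\end{equation}
In particular, $1/\eta\lesssim1$, and $n$ is large when $\eta$ is small.

\subsubsection*{Proof of Statement 1}

Put $\Lambda\defeq\max\bigl(X(\eta),\eta^{\beta n}\bigr)$. We bound $\LL\mathbf y$ and $R$ in terms of $\Lambda$, and then show that $\Lambda=\eta^{\beta n}$.

\emph{Step 1: a bound for $\LL\mathbf y$.}
We claim that
\begin{equation}\label{eq:jump}
\|(\LL\mathbf y)(1-x)\|\lesssim\Lambda\max(1,|x|/\eta)^{\beta n}
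\qquad(\eta^D\le|x|\le r_0,\ |\arg x|\le\pi).
\end{equation}
By~\eqref{eq:H}, it suffices to bound $X(r)$ for $r=|x|$. Since $|Q_i|\le2^n$ on $|z|\le2$, we have $X(r)\lesssim H(r)^2$ for all $r\le r_0$.

In particular, $X(r_0)\lesssim1\lesssim\Lambda(r_0/\eta)^{\beta n}$. The three-circles theorem between $\eta$ and $r_0$ gives the claim for $r\ge\eta$.

For $\eta^D\le r\le\eta$, use the circles of radii $\delta\defeq\eta^{D\ell}$ and $\eta$. The weight of the inner circle is
\[
\tau=\frac{\log(\eta/r)}{\log(\eta/\delta)}\le\frac{D-1}{D\ell-1}\le\frac1\ell.
\]
Therefore
\[
\frac{X(r)}\Lambda\le\left(\frac{X(\delta)}\Lambda\right)^{\tau}
\lesssim\bigl(H(\delta)^2\eta^{-\beta n}\bigr)^{1/\ell}=H(\delta)^{2/\ell}e^{\beta n}\lesssim1.
\]
This proves~\eqref{eq:jump}. On any other sheet it holds with an extra factor depending only on that sheet.

\emph{Step 2: a bound for $R$.}
Let $\nu\in\{\varepsilon,\mu\}$ and $m\defeq\lfloor\nu n\rfloor$, so that $m\le N-L-1$. Write $z=1-\eta t$, where $|\arg t|<\pi$ and $2\eta^{D-1}\le|t|\le r_0/(2\eta)$. Let $d(t)$ be the distance from $t$ to $(-\infty,0]$. We claim that
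\begin{equation}\label{eq:R}
|R(z)|\lesssim\frac{\Lambda\,|z|^N}{|t|^m\,d(t)}.
\end{equation}

By~\eqref{eq:DA}, the function $R(w)(1-w)^mw^{-N}$ is holomorphic in the keyhole domain
\[
\mathcal D\defeq\{w:|w|<1+r_0,\ |1-w|>\eta^D\}\setminus[1,\infty).
\]
Cauchy's formula gives
\[
\frac{R(z)(1-z)^m}{z^N}=\frac1{2\pi\ii}\int_{\partial\mathcal D}\frac{(\LL F)(w)\,(1-w)^m\,w^{-N}}{w-z}\,dw.
\]
The polynomial $P$ does not contribute. Its integrand is rational, has all its poles in $\mathcal D$, and is $O(w^{-2})$ at infinity.

We bound the numerator on the three parts of the contour, using $n/\eta\le N\le Cn/\eta$.
\begin{itemize}
\item The two sides of the slit combine to replace $\LL F$ by $\LL y$, for a fixed $y\in V_0$. Write $w=1+\eta s$. Then $w^{-N}\le e^{-ns/2}$, and by~\eqref{eq:jump} the numerator is
\[
\lesssim\Lambda\eta^m\max(1,s)^{(\beta+\mu)n}e^{-ns/2}\lesssim\Lambda\eta^m.
\]
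\item On the outer circle, it is $\lesssim(1+r_0)^{-n/\eta}\lesssim\eta^{(\beta+\mu)n}\le\Lambda\eta^m$.
\item On the inner circle, $|\LL F|\lesssim H(\eta^D)\lesssim1$ and $|w|^{-N}\le(1-\eta^2)^{-N}\lesssim1$. So the numerator is $\lesssim\eta^{Dm}\le\Lambda\eta^m$, because $(D-1)m\ge\beta n$ for large $n$.
\end{itemize}
The contour has bounded length, and $|w-z|\ge\eta d(t)/2$ on it. Since $|1-z|^m=\eta^m|t|^m$, inequality~\eqref{eq:R} follows.

Now let $S$ be a compact subset of the Riemann surface of $\log t$. Any two branches of $R$ differ by some $\LL y$ with $y\in V_0$, and $|z|^N\le e^{Cn|t|}$. So for small $\eta$, \eqref{eq:jump} and~\eqref{eq:R} give
\[
\log(|R|/\Lambda)\le C_Sn+\log^+(1/d(t))
\]
almost everywhere on a fixed neighborhood of $S$. The last term is locally integrable. The sub-mean-value inequality therefore gives, with a larger constant,
\begin{equation}\label{eq:tame}
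|R(1-\eta t)|\le C_S^n\Lambda\qquad(t\in S).
\end{equation}

\emph{Step 3: $\Lambda=\eta^{\beta n}$ for all small $\eta$.}
Otherwise there is a sequence of DAs satisfying~\eqref{eq:H}, with $\eta\to0$ and $\Lambda=X(\eta)$. We may assume that $n$ increases strictly along it. On the universal cover of $\CC\setminus\{0\}$, define
\[
T_n(y,\xi)(t)\defeq\Lambda^{-1}(\LL y-\xi P)(1-\eta t),\qquad0<|t|<r_0/\eta.
\]
These maps are equivariant. They are tame by~\eqref{eq:jump} and~\eqref{eq:tame}. They are not negligible, because $\|\LL\mathbf y\|\ge X(\eta)/H(\eta)\ge C^{-n}\Lambda$ at some point with $|t|=1$ and $|\arg t|\le\pi$.

Since $N/n=1/\eta+O(1)$, we have $n^{-1}\log|1-\eta t|^N\to-\re t$ locally uniformly. By~\eqref{eq:jump} and~\eqref{eq:R}, Lemma~\ref{lem:key} applies on the sheet $|\arg t|<\pi$ with
\[
\varphi=-\re t-\nu\log|t|+C,\qquad\psi=\beta\log^+|t|+C.
\]
It yields one subharmonic function $u\not\equiv-\infty$ on $\CC\setminus\{0\}$ such that
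\[
u(t)\le-\re t-\nu\log|t|+K\beta\log^+|t|+C
\qquad\text{for both }\nu=\varepsilon\text{ and }\nu=\mu.
\]
The sub-mean-value inequality extends these bounds to the negative axis.

Consider the subharmonic function $u(t)+\re t+\varepsilon\log|t|$. The bound with $\nu=\varepsilon$ shows that it is at most $C$ for $|t|\le1$. The bound with $\nu=\mu$ shows that it is at most $C-\varepsilon\log|t|$ for $|t|\ge1$. This contradicts Lemma~\ref{lem:liouville}.

Hence $\Lambda=\eta^{\beta n}$. By~\eqref{eq:jump} and~\eqref{eq:tame}, the left side of~\eqref{eq:residual} is $\lesssim\eta^{\beta n}$. Applying this with a slightly larger $\beta$ and decreasing $\eta_0$ removes the factor $C^n$.

\subsubsection*{Proof of Statement 2}

When $k=K$, we have $\LL-Q_K\LL_*=\sum_{i<K}(Q_i-a_iQ_K)\,d^i/dz^i$. Applying this operator to $y_l$ and to $F$ gives
\begin{equation}\label{eq:identities}
\begin{aligned}
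\sum_{i<K}(Q_i-a_iQ_K)\,y_l^{(i)}&=\LL y_l\qquad(1\le l\le K),\\
\sum_{i<K}(Q_i-a_iQ_K)\,F^{(i)}-R&=P-bQ_K.
\end{aligned}
\end{equation}
Choose $\beta$ with $1+\sigma<\beta<1+1/K$. By Statement~1 and~\eqref{eq:H},
\begin{equation}\label{eq:numerators}
\sum_{i<K}|Q_i-a_iQ_K|+|P-bQ_K|\lesssim\eta^{\beta n}\qquad(\eta/2\le|x|\le3\eta).
\end{equation}
Put $r\defeq\eta|c|\ge3\eta/4$. The annulus $r\le|z-c|\le2r$ lies in the region of~\eqref{eq:numerators}.

By the normalization and~\eqref{eq:bernstein}, some $|Q_i|$ reaches $(2r/3)^n\ge(\eta/2)^n$ on $|z-c|=2r$. Since $|a_i|\lesssim1$ there,
\[
\eta^n\lesssim\max_{|z-c|=2r}|Q_K|+\eta^{\beta n}.
\]
Because $\beta>1$ and the implied constant does not depend on $\eta$, the last term can be dropped for small $\eta$. By~\eqref{eq:circle}, $\eta^n\lesssim|Q_K|$ on the test circle. Dividing~\eqref{eq:numerators} by $|Q_K|$ gives $\EE\lesssim\eta^{(\beta-1)n}$ there. Since $\beta-1>\sigma$, this implies~\eqref{eq:rayrate} for small $\eta$.

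\subsubsection*{Proof of Statement 3}

At a regular singularity, Cauchy's estimates show that the derivatives of $F$ and $\mathbf y$ grow at most like a power of $1/|x|$. So the single-valued function $x^{-\operatorname{tr}\mathbf B}W\not\equiv0$ is meromorphic at $x=0$. Hence $W$ has no zeros near that point, and $1/W$ also has at most power growth.

It follows that $H(r)\le r^{-p}$ for some $p$. Both $H(\eta^D)$ and $H(\eta^{D\ell})^{1/\ell}$ are then at most $e^{pD\ell}$. So~\eqref{eq:H} holds for all $n\ge\ell$, and the proofs above apply. \qed

\subsection{Proof of Theorem~\ref{thm:diag}}\label{app:diag}

\subsubsection*{Proof of Statement 1}

Put $T_n(y,\xi)\defeq\LL y-\xi P$ on $\cov$. By~\eqref{eq:bernstein}, $|Q_i(z)|\le\max(1,|z|)^n$. The function $\LL F$ is bounded on $|z|=1/2$ uniformly in $n$, and $P$ is its Taylor polynomial of degree $L_n$. Hence $|P(z)|\le C^n\max(1,|z|)^{L_n}$, and $(T_n)$ is tame.

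Suppose that $(T_n)$ is not negligible, and let $u$ be given by Lemma~\ref{lem:key}. The bounds just obtained allow $\psi=\log^+|z|$ and $\varphi=\max(1,\lambda)\log^+|z|+C$ on all of $\cov$. Thus
\[
u(z)\le\bigl(K+\max(1,\lambda)\bigr)\log^+|z|+C\qquad(z\in\Omega).
\]
On the original branch over $\{|z|<1/2\}\setminus E$, Schwarz's lemma and~\eqref{eq:DA} give $|R(z)|\le C^n|2z|^N$. Since $N/n\to k+1+\lambda$, the lemma also yields
\[
u(z)\le(k+1+\lambda)\log|z|+C\qquad(z\in\Omega,\ |z|<1/2).
\]
By hypothesis,
\[
k+1+\lambda-K-\max(1,\lambda)=k-K+\min(1,\lambda)>0.
\]
So $u-(k+1+\lambda)\log|z|$ is subharmonic and bounded above on $\Omega$, and it tends to $-\infty$ at infinity. This contradicts Lemma~\ref{lem:liouville}. Therefore $(T_n)$ is negligible, and so is $R=T_nv$.

\subsubsection*{Proof of Statement 2}

By~\eqref{eq:identities}, the sequences $Q_i-a_iQ_K$ and $P-bQ_K$ are negligible on $\Omega'$. On any fixed circle in $\Omega'$, some $|Q_i|$ reaches $C^{-n}$, by the normalization and~\eqref{eq:bernstein}. So for large $n$, the maximum of $|Q_K|$ on that circle is at least $C^{-n}$, with a larger $C$.

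By~\eqref{eq:circle}, $|Q_K|\ge(33C)^{-n}$ on the test circle, which proves the second claim. For the first, take a disc $|z|\le r$ containing $S$ and one such fixed circle. By~\eqref{eq:lemniscate}, $|Q_K|\ge(\delta/C)^n$ on $S$ outside a set of capacity at most $3r\delta$. Off that set, $\EE\le q^n$ for large $n$. The claim follows because $\delta$ is arbitrarily small.

\subsubsection*{Proof of Statement 3}

Suppose that $R$ is negligible on $\cov$ along a subsequence. Taking differences of branches, $\LL y$ is negligible for every $y\in V_0$. Since $K\ge k+1$, we can choose $k+1$ linearly independent such functions, and a disc on which their Wronskian does not vanish. Solving the resulting linear system shows that $Q_0,\dots,Q_k$ are negligible on this disc. By~\eqref{eq:bernstein}, this contradicts the normalization. \qed

\end{document}
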